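# Stronger assumptions can be made harmless, but only down to the testing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byholt and Hjort showed that a kernel estimator can beat the fitted normal density on normal data, so that using a true assumption may increase the risk. We ask whether some other way of attaching density estimators to models avoids all such reversals, and at what cost. For densities with two derivatives the answer is a threshold at $n^{-8/9}$, up to logarithmic factors.

One method has reversals of negligible size and is rate optimal both on regular parametric models and on every model whose minimax rate is slower than $n^{-8/9}$. Another has no reversals at all, and attains $n^{-8/9}$ on every model lying within distance $n^{-1/2}$ of a one-parameter mixture family. No method with negligible reversals does better on that class, although each of its models has minimax risk $O(n^{-1})$. For general smoothness $\beta$ the threshold is $n^{-4\beta/(4\beta+1)}$, the squared separation rate of nonparametric testing.

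**Key words:** *comparison of performance; density estimators; loss estimation; nested models; nonparametric versus parametric; risk monotonicity*

## 1. Introduction and summary

A statistician who is told something true about the unknown density expects not to be worse off for it. Byholt and Hjort (1996) found a clean exception. On normal data, the normal-kernel estimator with the best bandwidth has smaller mean integrated squared error (MISE) than the fitted normal density for $n\le14$. Al-Ghattas (2026) found a similar *risk reversal* for least squares over nested convex sets, in Gaussian models with large noise.

Both findings concern particular estimators and weak data. They leave open whether the principle can be rescued by choosing the estimators differently. This paper determines how accurate a method can be if it obeys the principle.

Let $\phi_1,\phi_2,\ldots$ be the non-constant functions of the trigonometric orthonormal basis on $[0,1]$. Fix $\beta>\frac12$ and $Q>0$, and let $\mathcal F=\mathcal F(\beta)$ consist of the densities
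$$f_\theta=1+\sum_j\theta_j\phi_j\qquad\text{with}\qquad\sum_jj^{2\beta}\theta_j^2\le Q^2 .$$
This class is convex, compact in $L_2$, and uniformly bounded. We observe independent $X_1,\ldots,X_n$ from $f\in\mathcal F$. Estimators take values in $L_2$, may be randomised, and are required to satisfy the mild bound $\|\hat f\|^2\le n$.

A *model* is a non-empty closed subset $M$ of $\mathcal F$, and $v_n(M)$ is its minimax MISE. A *method* attaches an estimator $\hat f_M$ to each model, with risk $r_M(f)=\mathrm E_f\|\hat f_M-f\|^2$. Its *reversal factor* is the smallest $\Gamma\ge1$ such that
$$r_M(f)\le\Gamma\,r_{M'}(f)\qquad\text{whenever } f\in M\subset M'.\tag{1.1}$$
The method is *monotone* if $\Gamma=1$, and *nearly monotone* if $\Gamma\le1+(\log n)^2/n$. Ignoring the model is monotone, but cannot improve on the rate $n^{-2\beta/(2\beta+1)}$ of the whole class.

Two kinds of small model will be contrasted.

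- $M$ is *$B$-regular* if each $g\in M$ has a linear space $V_g$, with an orthonormal basis of at most $B$ functions bounded by $B$, such that $\mathrm{dist}(f-g,V_g)\le B\|f-g\|^2$ for all $f\in M$. By Taylor's formula this holds, for some $B$, for any identifiable family with compact convex parameter set that is twice continuously differentiable in the supremum norm and has linearly independent first derivatives.
- $M$ is *near-parametric* if it is convex and lies within distance $n^{-1/2}$ of a segment $\{(1-\lambda)f_0+\lambda f_1:0\le\lambda\le1\}$, where $f_0,f_1\in\mathcal F$. Estimating the coordinate along the segment by a sample mean shows that $v_n(M)\le C/n$.

Put
$$t_n^-=\bigl(n\sqrt{\log n}\bigr)^{-4\beta/(4\beta+1)},\qquad t_n^+=\bigl(n/\sqrt{\log n}\bigr)^{-4\beta/(4\beta+1)}.$$
Throughout, $n$ is sufficiently large. Positive constants $c,C$ depend only on $\beta,Q$ and, where they occur, the parameters $B,\gamma$.

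**Theorem 1.** *For each $B$ there is a nearly monotone method such that*
$$\sup_{f\in M}r_M(f)\le\begin{cases}Cn^{-1}\log n&\text{for every $B$-regular model},\\ C\{v_k(M)+t_n^+\}&\text{for every model},\end{cases}$$
*where $k=\lfloor n/(300\log n)\rfloor$.*

**Theorem 2.** *There is a monotone method whose maximal risk on $M$ is at most*

*(i) $C\{n^{-2\gamma/(2\gamma+1)}+t_n^+\}$, if $M\subset\mathcal F(\gamma)$ for some $\gamma\ge\beta$;*

*(ii) $C\{n^{-1}\log N+t_n^+\}$, if $M$ is covered by $N$ balls of radius $2n^{-1/2}$ with centres in $\mathcal F$.*

*In particular its risk is at most $Ct_n^+$ on every near-parametric model.*

**Theorem 3.** *Every nearly monotone method has $r_M(f)\ge ct_n^-$ for some near-parametric $M$ and some $f\in M$.*

Thus the best rate that a monotone method can guarantee on near-parametric models is $n^{-4\beta/(4\beta+1)}$, up to logarithmic factors. If one insists on the parametric rate instead, the reversals do not fade as $n$ grows.

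**Theorem 4.** *Fix $A\ge1$. If a sequence of methods has risk at most $A/n$ on all near-parametric models, then $\liminf_n\Gamma\ge1+1/(257A^2)$.*

The threshold is the squared separation rate of goodness-of-fit testing (Ingster, 1987). It also limits the size of honest confidence balls; see Li (1989) and Robins and van der Vaart (2006). The reason it appears here is that a risk function can be made flat over a model only as accurately as the loss can be estimated.

Section 2 develops this idea, and Section 3 uses it to prove Theorems 1 and 2. The lower bounds are in Section 4. Section 5 compares the rates, and Section 6 contains further comments.

## 2. Estimating the loss and levelling the risk

### *2.1. A tail bound.*

Let $Y_1,\ldots,Y_m$ be independent copies of $Y$, and let $h$ be a bounded symmetric kernel with $\mathrm Eh(y,Y)=0$. Giné, Latała and Zinn (2000, Theorem 3.3), with the decoupling inequality of de la Peña and Montgomery-Smith (1995), show that $|\sum_{i\ne j}h(Y_i,Y_j)|$ exceeds $x$ with probability at most
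$$C\exp\Bigl[-c\min\Bigl\{\frac{x^2}{m^2\mathrm Eh^2},\ \frac{x}{m\|h\|_{\rm op}},\ \Bigl(\frac{x^2}{m\sup_y\mathrm Eh(y,Y)^2}\Bigr)^{1/3},\ \Bigl(\frac x{\|h\|_\infty}\Bigr)^{1/2}\Bigr\}\Bigr].$$
These constants are universal, and $\|h\|_{\rm op}$ is the norm of the associated integral operator.

Suppose that $Y\in\mathbb R^d$ has mean zero, $|Y|^2\le Cd$ and covariance at most $CI$, and that $m,d\le n$. For $h(y,y')=y\cdot y'$ the operator norm is at most $C$, and the other three quantities involving $h$ are at most $Cd$. Hence, for a large enough $C$,
$$\Pr\Bigl\{\Bigl|\sum_{i\ne j}Y_i\cdot Y_j\Bigr|>Cn\bigl(\sqrt{d\log n}+\log n\bigr)\Bigr\}\le n^{-12}.\tag{2.1}$$

### *2.2. Levelling.*

Let $\psi=(\psi_1,\ldots,\psi_d)$ be orthonormal functions bounded by a constant, with $d\log n\le n$. Write $\theta=\mathrm E_f\psi(X)$ and $Y_i=\psi(X_i)-\theta$. The conditions for (2.1) hold because $f$ is bounded. From $m=\lfloor n/2\rfloor$ observations form
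$$q(s)=\frac1{m(m-1)}\sum_{i\ne j}\{\psi(X_i)-s\}\cdot\{\psi(X_j)-s\}=|s-\theta|^2-2(s-\theta)\cdot\xi+U.\tag{2.2}$$
Here $\xi$ is the average of the $Y_i$, and $U$ is the average of the $Y_i\cdot Y_j$ over $i\ne j$. So $q(s)$ is unbiased for $|s-\theta|^2$. Robins and van der Vaart (2006) use this device, with sample splitting, to build confidence sets.

We use it to add noise. To *pad* an estimate by $u\ge0$ is to add $\pm\sqrt u\,\phi_1$, with an independent random sign. This raises its expected loss by exactly $u$. If $u=(\ell-q(s))_+$ for a level $\ell\ge0$, then
$$|s-\theta|^2+\mathrm Eu=\mathrm E\max\{\ell,q(s)\}=\ell+\eta_\ell(s),\qquad\text{where }\eta_\ell(s)=\mathrm E(q(s)-\ell)_+.\tag{2.3}$$

The vectors $s$ used below all satisfy $|s|\le C$. Consequently $|q(s)|\le Cd$ and $\eta_\ell(s)\le\mathrm E|q(s)|\le C_0$, for a constant $C_0$. Moreover,
$$\eta_\ell(s)\le n^{-10}\qquad\text{if}\quad\ell\ge2|s-\theta|^2+Cn^{-1}\bigl(\sqrt{d\log n}+\log n\bigr).\tag{2.4}$$
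To see this, let $a$ be the unit vector along $s-\theta$, so that $q(s)\le2|s-\theta|^2+(a\cdot\xi)^2+U$. Bernstein's inequality gives $(a\cdot\xi)^2\le Cn^{-1}\log n$ except with probability $n^{-12}$, and (2.1) handles $U$.

## 3. Methods that obey the principle

Split the sample into two halves of size $m$, and put
$$D=\bigl\lceil(n/\sqrt{\log n})^{2/(4\beta+1)}\bigr\rceil,\qquad t=C_1\sqrt{D\log n}/n,$$
with $C_1$ large. Then $t\asymp t_n^+$ and $D\log n=o(n)$.

Except in Section 3.2 we take $\psi=(\phi_1,\ldots,\phi_D)$, and a vector $s\in\mathbb R^D$ stands for the estimate $1+s\cdot\psi$. Its loss is $|s-\theta|^2+b(f)$. The truncation error $b(f)\le Q^2D^{-2\beta}\le Ct$ is the same for all models. Every padding below is $O(D\log n)$, so the bound $\|\hat f\|^2\le n$ is respected.

### *3.1. General models.*

Suppose that $M$ is not $B$-regular. Choose an $\mathcal F$-valued estimator, based on $k$ observations, whose maximal risk on $M$ is at most $v_k(M)+t$. Apply it to $\lceil100\log n\rceil$ disjoint blocks of the first half.

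Each result is within $a=2\{v_k(M)+t\}^{1/2}$ of $f$ with probability at least $3/4$. By Hoeffding's inequality a majority of them are, except with probability $n^{-12}$. Following the familiar device of Nemirovsky and Yudin (1983), select a result that is within $2a$ of a majority of the results, or the first one if there is none. Outside the exceptional event it is within $3a$ of $f$.

Let $s$ be its first $D$ coefficients. Pad by $(\ell_M-q(s))_+$, where $q$ is computed from the second half and $\ell_M=73\{v_k(M)+t\}$. By (2.3) and (2.4),
$$0\le r_M(f)-b(f)-\ell_M\le n^{-9}\qquad\text{for } f\in M.\tag{3.1}$$

### *3.2. Regular models, and the proof of Theorem 1.*

Let $M$ be $B$-regular. For $g\in M$ and $r\le1/(8B)$, the members of $M$ within $r$ of $g$ lie within $r/8$ of a ball of radius $r$ in $g+V_g$. They can therefore be covered by $17^B$ balls of radius $r/2$ with centres in $M$. Since $\mathcal F$ is compact, iteration gives an $n^{-1/2}$-net in $M$ with at most $n^C$ elements.

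Let $g$ minimise $\|g\|^2-2m^{-1}\sum_ig(X_i)$ over the net, using the first half. Apart from a term not involving $g$, this criterion is $\|g-f\|^2-Z(g)$, where $Z(g)$ is twice the centred sample mean of $g-f$. By Bernstein's inequality,
$$|Z(g')|\le\tfrac12\|g'-f\|^2+Cn^{-1}\log n$$
for all $g'$ in the net, except with probability $n^{-12}$. On this event $\|g-f\|^2\le Cn^{-1}\log n$.

Now let $\psi$ be the basis of $V_g$ and $s=\int\psi g$, so that
$$\|g-f\|^2=|s-\theta|^2+\mathrm{dist}(f-g,V_g)^2 .$$
Pad $g$ by $(\ell_0-q(s))_+$, with $q$ from the second half and $\ell_0=C_2n^{-1}\log n$. For $C_2$ large, (2.3), (2.4) and regularity give
$$0\le r_M(f)-\ell_0\le C(n^{-1}\log n)^2\qquad\text{for } f\in M.\tag{3.2}$$

The risk bounds of Theorem 1 follow from (3.1) and (3.2). It remains to check (1.1) for $f\in M\subset M'$.

- If $M'$ is $B$-regular, then so is $M$, and $r_M(f)/r_{M'}(f)\le1+Cn^{-1}\log n$.
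- If neither is, then $\ell_M\le\ell_{M'}$, and the ratio is at most $1+n^{-9}/t$.
- If only $M$ is, then $r_M(f)\le2\ell_0\le t\le r_{M'}(f)$.

So the method is nearly monotone. ∎

### *3.3. An exactly monotone method.*

The small errors in (3.1) depend on $M$ in an uncontrolled way. To remove them we let the estimate vary slowly with the model, and pay for its variation with extra padding.

Use subscripts 1 and 2 for the quantities in (2.2) formed from the two halves, and let $\bar\psi_1,\bar\psi_2$ be the two sample means. The statistic
$$T=q_1(0)+q_2(0)-2\bar\psi_1\cdot\bar\psi_2=U_1+U_2-2\xi_1\cdot\xi_2$$
does not involve the model. Apply (2.1) to each half and to the pooled sample. This shows that $\Pr\{T>t\}\le3n^{-12}$ when $C_1$ is large.

Given the first half, $T$ has mean $U_1$ and variance at most $C(D/n^2+|\xi_1|^2/n)$. Also $|\xi_1|^2\le|U_1|+CD/n$. If $U_1>2t$, the variance is therefore at most $U_1^2/8$, and Chebyshev's inequality gives
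$$\Pr\{T>t\mid\text{first half}\}\ge\tfrac12\qquad\text{when }U_1>2t.\tag{3.3}$$

Let $S_M$ be the set of vectors $s$ that are the first $D$ coefficients of a member of $M$ and satisfy $q_1(s)\le2t$. For $f\in M$ we have $\theta\in S_M$ exactly when $U_1\le2t$.

Let $\mu_M$ be Lebesgue measure on the $1/n$-neighbourhood of $S_M$, divided by the volume of a ball of radius $1/n$, plus an atom of mass $n^{-5}$ at the origin. Write $|\mu_M|$ for its total mass, and put
$$P_M=\mu_M/|\mu_M|,\qquad W_M=\log(n^5|\mu_M|),\qquad\ell_M=4\,\mathrm{diam}(S_M)^2+2t,$$
where the empty set has diameter zero. Then $\mu_M$, $W_M$ and $\ell_M$ all increase with $M$, and $0\le W_M\le CD\log n$.

The method draws $s$ from $P_M$ and pads it by
$$(\ell_M-q_2(s))_++\bigl(n^{-4}+2C_0I\{T>t\}\bigr)W_M .$$
Condition on the first half, and let $w=n^{-4}+2C_0\Pr\{T>t\mid\text{first half}\}$. By (2.3) the conditional risk is
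$$b(f)+\int\mathrm E\max\{\ell_M,q_2(s)\}\,dP_M(s)+wW_M.\tag{3.4}$$

We claim that
$$\int\eta_\ell\,dP_M\le w\qquad\text{for all } f\in M\text{ and }\ell\ge\ell_M.\tag{3.5}$$
If $U_1>2t$, this follows from (3.3) and $\eta_\ell\le C_0$. Otherwise $\theta\in S_M$, so the atom has probability at most $n^{-5}$. Every other point in the support has $2|s-\theta|^2+t\le\ell_M$. By (2.4) the integral is then at most $C_0n^{-5}+n^{-10}\le w$.

Now let $f\in M\subset M'$ and $\ell=\ell_{M'}$. Since $P_{M'}\ge\exp(W_M-W_{M'})P_M$, (3.5) gives
$$\int\eta_\ell\,dP_M-\int\eta_\ell\,dP_{M'}\le\{1-\exp(W_M-W_{M'})\}\,w\le w(W_{M'}-W_M).$$
Hence (3.4) is at most
$$b(f)+\ell+\int\eta_\ell\,dP_M+wW_M\le b(f)+\ell+\int\eta_\ell\,dP_{M'}+wW_{M'} .$$
The right side is the conditional risk for $M'$. Thus the method is monotone.

### *3.4. Its risk, and the proof of Theorem 2.*

Since $\mathrm Ew\le2n^{-4}$, (3.4) and (3.5) give $r_M(f)\le C\{t+\mathrm E\,\mathrm{diam}(S_M)^2\}$. By (2.2), every $s\in S_M$ satisfies
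$$|s-\theta|^2\le Z_M+4t+2|U_1|,\qquad Z_M=\sup_h\{4h\cdot\xi_1-|h|^2\}.$$
The supremum is over the differences $h$ between the first $D$ coefficients of members of $M$ and those of $f$. As $\mathrm E|U_1|\le C\sqrt D/n$, it remains to bound $\mathrm EZ_M$.

In case (i) we have $\sum j^{2\gamma}h_j^2\le4Q^2$. So, for any $\lambda>0$,
$$Z_M\le4\lambda Q^2+\sum_j\frac{4\xi_{1,j}^2}{1+\lambda j^{2\gamma}}.$$
The mean of the right side is at most $C(\lambda+\lambda^{-1/(2\gamma)}/n)$. Take $\lambda=n^{-2\gamma/(2\gamma+1)}$.

In case (ii), let $h_1,\ldots,h_N$ be the differences corresponding to the centres. Then
$$Z_M\le\max_i\{4h_i\cdot\xi_1-\tfrac12|h_i|^2\}+8n^{-1/2}|\xi_1|+4/n .$$
The functions $h_i\cdot\psi$ are uniformly bounded and have variance at most $C|h_i|^2$. Therefore $\mathrm E\exp[cm\{4h_i\cdot\xi_1-\frac12|h_i|^2\}]\le1$ for a small $c$, and the maximum has mean at most $(\log N)/(cm)$. The other terms have mean at most $C\sqrt D/n$.

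Finally, a near-parametric model can be covered with $N\le C\sqrt n$. ∎

## 4. The price cannot be avoided

The argument has two parts. An accurate estimator has a bowl-shaped risk function, so moving the model sideways tilts that function. Monotonicity then forces the whole function upwards. A nested chain of thin models has room for a great deal of sideways movement, and the rises accumulate.

### *4.1. Conventions.*

Identify $\theta\in\mathbb R^d$ with $f_\theta$, and write $\mathbb B(r)$ for the centred ball of radius $r$. Assume $\log n\le d\le n$, and put $R=Qd^{-\beta}/3$. Since $\beta>\frac12$, every $\theta\in\mathbb B(3R)$ gives a member of $\mathcal F$ with values in $[\frac12,\frac32]$.

All our models will be convex subsets of $\mathbb B(2R)$ that lie within $\frac34n^{-1/2}$ of a segment in $\mathbb B(2R)$. We shall average over models, although a method need not be measurable in $M$. We therefore let $r_M$ stand for $r_{M^\sharp}$, where $M^\sharp$ is the convex hull of the closed cubes of a fixed fine grid that meet $M$. This operation preserves inclusions, has finitely many values, and gives a near-parametric model containing $M$.

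### *4.2. Two facts about risk functions.*

Let $\Delta_V$ be the Laplacian along a subspace $V\subset\mathbb R^d$ of dimension $p$.

**Lemma 1.** *The risk function $r$ of any estimator satisfies, on $\mathbb B(2R)$,*
$$|\Delta_Vr-2p|\le C\bigl\{(ndr)^{1/2}+n(d\log n)^{1/2}r+n^{-1}\bigr\}.$$

*Proof.* Let $Y_i$ be the projection on $V$ of $(\phi_1(X_i),\ldots,\phi_d(X_i))/f_\theta(X_i)$. Under $f_\theta$ it has mean zero, covariance at most $2I$, and $|Y_i|^2\le8d$. Let $\hat\theta$ be the first $d$ coefficients of $\hat f$. Since $f_\theta$ is affine in $\theta$, differentiating twice gives
$$\Delta_Vr=2p-4\,\mathrm E_\theta\Bigl\{(\hat\theta-\theta)\cdot\sum_iY_i\Bigr\}+\mathrm E_\theta\Bigl\{\|\hat f-f_\theta\|^2\sum_{i\ne j}Y_i\cdot Y_j\Bigr\}.$$
Apply the Cauchy–Schwarz inequality to the middle term and (2.1) to the last. On the exceptional event in (2.1) the last integrand is at most $32n^4$ in absolute value. ∎

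Let $H(s)$ be the average of $r(\theta_0+sv)$ over unit vectors $v\in V$. The divergence theorem gives
$$H'(s)=(s/p)\times\bigl\{\text{average of }\Delta_Vr\text{ over }\theta_0+V\cap\mathbb B(s)\bigr\}.\tag{4.1}$$

The next lemma says that no estimator can favour a long random list of nearby points, even if it knows the list.

**Lemma 2.** *Fix $\theta_0\in\mathbb B(R)$, and let $x_1,\ldots,x_N$ be independent with a common law $P$ on $\mathbb B(n^{-1/2})$. Then*
$$\mathrm E\sup_r\Bigl|\frac1N\sum_ir(\theta_0+x_i)-\int r(\theta_0+x)\,dP(x)\Bigr|\le\frac{Cn}{\sqrt N},$$
*where the supremum is over the risk functions of all estimators.*

*Proof.* Let $\Lambda_x$ be the likelihood ratio of the sample under $\theta_0+x$ relative to $\theta_0$. Then $\mathrm E_{\theta_0}\Lambda_x^2\le(1+2|x|^2)^n\le\exp(2)$, and
$$r(\theta_0+x)=\mathrm E_{\theta_0}\Lambda_x\bigl\{\|\hat f-f_{\theta_0}\|^2-2(\hat\theta-\theta_0)\cdot x+|x|^2\bigr\}.$$
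This is an inner product in a Hilbert space of vector-valued random variables. One factor depends only on the estimator and has norm at most $Cn$. The other is $G_x=\Lambda_x(1,x,|x|^2)$, which has bounded norm. The average of the $G_{x_i}$ differs from its mean by at most $C/\sqrt N$ in expected norm. ∎

### *4.3. A chain of models.*

We turn to Theorem 3. Take $d=\lceil(n\sqrt{\log n})^{2/(4\beta+1)}\rceil$, so that
$$R^2\asymp n^{-1}\sqrt{d/\log n}\asymp t_n^- .$$
Let $A$ be the supremum of the method's risk over near-parametric models. We may assume that $A\le c_0t_n^-$ for a small constant $c_0$, since otherwise there is nothing to prove. For $c_0$ small enough, $A\le R^2/16$, and Lemma 1 gives
$$\Delta_Vr_M\ge d-1\quad\text{on }M,\text{ for every hyperplane }V\text{ through the origin}.\tag{4.2}$$

Put
$$\rho=\tfrac14n^{-1/2},\quad\tau=(80\log n/d)^{1/2},\quad\varepsilon=\rho/(2d),\quad J=\lfloor2d/\tau\rfloor,\quad L=n^8 .$$
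Since $\beta>\frac12$, we have $J\le d^{3/2}=o(n/\log^2n)$.

Let $e_1,\ldots,e_{L+J}$ be independent uniform unit vectors. For $0\le j\le J$ and $|u|=1$, define
$$N_j(u)=\#\{i\le L+j:|u\cdot e_i|>\tau\},$$
$$K_j=\bigl\{x:\ u\cdot x\le\rho+j\varepsilon\tau+\varepsilon\min(N_j(u),2d)\text{ for all }|u|=1\bigr\}.$$
Then $K_j$ is convex and $\mathbb B(\rho)\subset K_j\subset\mathbb B(3\rho)$.

With probability at least $1-n^{-d}$ we have $N_J(u)<2d$ for all $u$. Indeed, take a $\tau/2$-net of the sphere with at most $n^d$ points. For each net point $u$,
$$\Pr\{|u\cdot e_i|>\tau/2\}\le2\exp(-d\tau^2/8)=2n^{-10}.$$
The number of such indices $i$ is thus binomial with mean at most $1/n$. It reaches $2d$ with probability at most $n^{-2d}$, and a union bound proves the assertion.

On this event the inequality $|u\cdot e|\le\tau+I\{|u\cdot e|>\tau\}$ shows that
$$K_j+[-\varepsilon,\varepsilon]\,e_{L+j+1}\subset K_{j+1}.\tag{4.3}$$
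So a sideways step of length $\varepsilon$ costs only $\varepsilon\tau$ in general width. The first $L$ vectors are decoys, which hide the direction of the step.

For a unit vector $z$, our model is the tube
$$M_j(z)=(\mathbb Rz+K_j)\cap\mathbb B(2R).$$
It is of the kind described in Section 4.1, and it contains every point of $\mathbb B(2R)$ within $\rho$ of its axis.

Let $(z,v)$ be a uniformly random orthonormal pair, and let $b$ have density $1/(b\log2)$ on $[R/2,R]$. Take these independent of each other and of the $e_i$. With $\omega_0=\rho/(4R)$, define
$$F_j(\omega)=\mathrm E\,r_{M_j(z)}\bigl(b(z\cos\omega+v\sin\omega)\bigr),\qquad0\le\omega\le2\omega_0 .$$
The evaluation point belongs to the model, so $0\le F_j\le A$.

### *4.4. The proof of Theorem 3.*

We first show that $F_j$ increases with the angle. Fix $z$ and the model. Let $H(a,s)$ be the average of $r_{M_j(z)}(az+sv)$ over $v$, and put $G(b,\omega)=H(b\cos\omega,b\sin\omega)$. By (4.1) and (4.2), $\partial H/\partial s\ge s$ at the points concerned. The chain rule gives
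$$\frac{\partial G}{\partial\omega}+b\tan\omega\,\frac{\partial G}{\partial b}=\frac b{\cos\omega}\,\frac{\partial H}{\partial s}\ge b^2\tan\omega .$$
The mean of $b\,\partial G/\partial b$ over $b$ is $\{G(R,\omega)-G(R/2,\omega)\}/\log2\le2A$. Hence
$$F_j'(\omega)\ge(R^2/4-2A)\tan\omega\ge\omega R^2/8.\tag{4.4}$$

Next we use monotonicity. Write $e=e_{L+j+1}$, and let $w$ be the normalised projection of $e$ on $z^\perp$. Rotate the axis towards $e$ by the angle $\alpha=\varepsilon/(6R)\le\omega_0$, putting
$$y=z\cos\alpha+w\sin\alpha,\qquad w'=-z\sin\alpha+w\cos\alpha .$$

A point of $M_j(y)$ has the form $\lambda y+x$, with $x\in K_j$ and $|\lambda|\le3R$. If $|e\cdot z|\le\frac12$, then $\lambda y$ is a multiple of $z$ plus a multiple of $e$ of length at most $6R\alpha=\varepsilon$. By (4.3), therefore, $M_j(y)\subset M_{j+1}(z)$, except with probability $n^{-d}+2\exp(-d/8)$.

Apply (1.1) to this pair of models at the point
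$$\theta=b(z\cos\omega_0-w\sin\omega_0)=b\{y\cos(\omega_0+\alpha)-w'\sin(\omega_0+\alpha)\},$$
which always lies in both. We compute the mean of each side.

For the smaller model, $(y,-w')$ is a uniformly random orthonormal pair, independent of $b$ and $K_j$. So $\mathrm E\,r_{M_j(y)}(\theta)=F_j(\omega_0+\alpha)$.

The larger model is a symmetric function of $e_1,\ldots,e_{L+j+1}$. The mean of $r_{M_{j+1}(z)}(\theta)$ is therefore unchanged if we average over which of these vectors is used to define $\theta$. Given $z$ and $b$, apply Lemma 2 with $\theta_0=bz\cos\omega_0$. It shows that this mean is $F_{j+1}(\omega_0)+O(n^{-3})$.

Thus
$$F_j(\omega_0+\alpha)\le\Gamma F_{j+1}(\omega_0)+Cn^{-3}.$$
By (4.4) the left side exceeds $F_j(\omega_0)$ by at least $\alpha\omega_0R^2/8=\varepsilon\rho/192$. Summing over $j<J$ gives
$$J\varepsilon\rho/192\le A+J(\Gamma-1)A+CJn^{-3}.$$
Here $J(\Gamma-1)\to0$ and $Jn^{-3}\le n^{-2}$, whereas $J\varepsilon\rho\ge\rho^2/(2\tau)\asymp t_n^-$. Hence $A\ge ct_n^-$. ∎

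### *4.5. The proof of Theorem 4.*

Now $A$ is the constant of that theorem, and we may assume $\Gamma\le2$. Take $k=\lceil256A^2\rceil$, $p=\lceil\log^2n\rceil$ and $d=kp$. Split $\mathbb R^d$ into orthogonal subspaces $V_1,\ldots,V_k$ of dimension $p$. With $\delta=n^{-1/2}$ and $\varepsilon=1/(4\sqrt k)$, put
$$K_j=\mathbb B(\delta/2)+\sum_{i\le j}V_i\cap\mathbb B(\varepsilon\delta)\ \subset\ \mathbb B(3\delta/4).$$
Let $z$ be uniform on the cube $[-R/\sqrt d,R/\sqrt d]^d$, and let $G_j=n\,\mathrm E\,r_{z+K_j}(z)$. Then $G_j\in[0,A]$.

Lemma 1 gives $\Delta_{V_i}r_M=2p\{1+o(1)\}$, uniformly on these models and their translates in $\mathbb B(2R)$. By (4.1), moving a distance $s\delta\le\delta/2$ from the centre in a uniformly random direction of $V_i$ raises $n$ times the risk by $s^2+o(1)$ on average.

Let $e$ be an independent uniform unit vector in $V_{j+1}$. Then $z+\varepsilon\delta e+K_j\subset z+K_{j+1}$, and we apply (1.1) at the point $z-\delta e/4$. The laws of $(z+\varepsilon\delta e,e)$ and $(z,e)$ differ by $o(1)$ in total variation, because $1/R$ and $d$ grow only logarithmically. Therefore
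$$G_j+(\tfrac14+\varepsilon)^2\le\Gamma\,(G_{j+1}+\tfrac1{16})+o(1).$$
Since $G_{j+1}+\frac1{16}\le A+o(1)$, it follows that $G_{j+1}-G_j\ge\varepsilon/2-(\Gamma-1)A-o(1)$. Summing over $j<k$,
$$A\ge\sqrt k/8-k(\Gamma-1)A-o(1).$$
As $\sqrt k/8\ge2A$ and $k\le257A^2$, the theorem follows. ∎

## 5. Comparisons and illustrations

The table summarises the case $\beta=2$, in which the classical rate for the whole class is $n^{-4/5}$.

**Table.** *Rates for the maximal MISE when $\beta=2$, with logarithmic factors omitted. The last two columns refer to the methods of Theorems 1 and 2. Entries marked $\le$ are upper bounds not known to be sharp. No entry in the second row can be improved.*

| Models | Minimax | Nearly monotone | Monotone |
|---|---|---|---|
| regular parametric | $n^{-1}$ | $n^{-1}$ | $\le n^{-8/9}$ |
| near-parametric | $n^{-1}$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $\mathcal F(\gamma)$, $2\le\gamma\le4$ | $n^{-2\gamma/(2\gamma+1)}$ | $n^{-2\gamma/(2\gamma+1)}$ | $n^{-2\gamma/(2\gamma+1)}$ |
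| any with rate $n^{-a}$, $a\le8/9$ | $n^{-a}$ | $n^{-a}$ | $\le n^{-4/5}$ |

For nearly monotone methods, the principle costs at most logarithms in both of the traditional camps, parametric and nonparametric. The real cost falls between them. A statistician who allows the parametric model to be wrong by $n^{-1/2}$ loses only a constant factor in minimax risk. One who also wants protection against reversals must lose a factor of about $n^{1/9}$.

## 6. Concluding comments

### *6.1. Small and large samples.*

The reversal of Byholt and Hjort disappears as $n$ grows. Al-Ghattas (2026) shows that for least squares and a fixed pair of convex sets there is no first-order reversal as the noise vanishes. Theorem 4 is consistent with both facts, because its models change with $n$. Departures of size $n^{-1/2}$ are the standard scale for studying moderate misspecification; see Bickel (1984) and Hjort (1994).

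### *6.2. Related ideas.*

The long sideways movement in Section 4.3 is inspired by lower bounds for selecting points from convex bodies. See Przesławski and Yost (1989), Friedman and Linial (1993), and Bubeck, Klartag, Lee, Li and Sellke (2020). The last paper also charges movement to a monotone measure of size, as we do in Section 3.3. Those problems involve no data. Lemmas 1 and 2 quantify how much the data can help, and Lemma 1 is where the testing rate enters.

Monotonicity in the sample size, studied by Bousquet et al. (2022), is a different requirement from (1.1).

### *6.3. The constructions are not recommendations.*

The methods of Section 3 add noise on purpose, and their estimates need not be densities. Their role is to show what is possible, and hence that the exponent in Theorem 3 is the right one.

### *6.4. What remains open.*

The bounds $t_n^-$ and $t_n^+$ differ by a factor smaller than $\log n$, and we have not closed this gap. We do not know whether Theorem 1 holds with exact monotonicity. Nor do we know whether the lower bounds survive with no bound at all on $\|\hat f\|$.

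Finally, take for each $M$ an estimator with maximal risk at most $v_n(M)+1/n$, and pad it by $K\{v_n(M)+1/n\}$. This gives $\Gamma\le1+1/K$. For large fixed $A$, the smallest possible value of $\Gamma-1$ in Theorem 4 therefore lies between the orders $A^{-2}$ and $A^{-1}$.
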